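# Necessary and sufficient conditions for the qualitative robustness of kernel-based pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gensler and Christmann (2020) proved that kernel-based pairwise learning is qualitatively robust for twice continuously differentiable convex Lipschitz losses, and that its bootstrap is qualitatively robust on compact spaces. We replace these assumptions by an exact criterion. For convex, locally Lipschitz losses on any Polish space, either property holds for all distributions and regularization parameters if and only if the symmetrized shifted loss of every attainable prediction function is continuous. Under this condition, the laws of the $\sqrt n$-normalized estimators are also qualitatively robust at every distribution if and only if the learning operator has a continuous influence function. The assumptions of Gensler and Christmann imply this stronger property, and for symmetric distance-based losses they are necessary for it. For the discontinuous ranking losses we determine all distributions at which robustness holds.

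## 1 Introduction

Hampel (1971) called a sequence of estimators qualitatively robust if their laws depend continuously on the distribution of the data, uniformly in the sample size. Cuevas (1988) carried this notion over to abstract spaces, and Cuevas and Romo (1993) to the bootstrap. We study it for regularized pairwise learning (RPL), where a function $f(x,x')$ from a reproducing kernel Hilbert space (RKHS) is fitted to all pairs of observations. The leading example is ranking, see Clémençon et al. (2008).

For support vector machines, Hable and Christmann (2011) obtained qualitative robustness for continuous convex Lipschitz losses. Christmann et al. (2013) treated the bootstrap on compact spaces. Strohriegl (2017) allowed totally bounded spaces and non-identically distributed data. Pairwise learning was considered by Christmann and Zhou (2016) and, for general $f(x,x')$, by Gensler and Christmann (2020, Theorem 3.9). The latter theorem is the closest earlier result. It requires two continuous bounded derivatives of the loss and, for the bootstrap, a compact sample space.

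We improve this theorem in three ways.

1. **The exact hypothesis.** Theorem 3.1 gives a condition on the loss that is necessary and sufficient for robustness of the estimators, and equally for robustness of the bootstrap. It involves neither derivatives nor compactness. Sufficiency extends Hable and Christmann (2011); the main point is necessity.
2. **A stronger conclusion.** The law of the estimator shrinks to a point as $n\to\infty$, so its robustness says little about the fluctuations on which confidence sets are based. Theorem 3.4 characterizes robustness after normalization by $\sqrt n$. This property turns out to be equivalent to the existence of a continuous influence function, and in particular it forces asymptotic normality.
3. **Ranking.** The loss $\varphi(\operatorname{sign}(y-y')t)$ is discontinuous in the data. Theorem 3.7 shows that robustness at a given distribution is decided by its ties.

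Other work concerns different notions of stability. Christmann et al. (2018) and Köhler and Christmann (2022) give bounds in total variation. Zhang et al. (2024) give sufficient conditions and Kantorovich bounds for the unnormalized laws of kernel estimators. Werner (2021) studies breakdown points in ranking. For smooth losses and smooth kernels on compact subsets of $\mathbb R^d$, Hable (2012) and Christmann and Hable (2013) prove asymptotic normality and bootstrap consistency at a fixed distribution. Equicontinuity of normalized laws is a classical hypothesis in bootstrap theory, see Bickel and Freedman (1981) and Putter and van Zwet (1996).

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. Auxiliary statements are collected in Appendix A.1 and all proofs in Appendix A.2.

## 2 Mathematical prerequisites

We write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. The set $\mathcal M_1$ of Borel probability measures on $\mathcal Z$ carries the weak topology. We put $Pg=\int g\,dP$ and $P^2=P\otimes P$. Laws on a Polish metric space are compared in the bounded Lipschitz metric $d$, defined by the 1-Lipschitz functions bounded by 1. The total variation norm satisfies $\|P-Q\|_{TV}\le2$.

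The following assumption is in force throughout.

**Assumption 2.1.**

(i) $\mathcal X$ is a Polish space and $\mathcal Y\subset\mathbb R$ is closed.

(ii) $k$ is a bounded continuous kernel on $\mathcal X^2$. Its RKHS $(\mathcal H,\|\cdot\|)$ is then separable, and its canonical feature map $\Phi$ is continuous. We put $\kappa=\sup\|\Phi\|$.

(iii) $L:\mathcal Z^2\times\mathbb R\to[0,\infty)$ is measurable and convex in its last argument $t$. For each $b>0$, the functions $L(z,z',\cdot)$ have a common Lipschitz constant $|L|_{b,1}$ on $[-b,b]$.

The shifted loss is $L^*(z,z',t)=L(z,z',t)-L(z,z',0)$. For $f\in\mathcal H$ and $\lambda>0$ let
$$\ell_f(z,z')=\tfrac12\big[L^*(z,z',f(x,x'))+L^*(z',z,f(x',x))\big],\qquad \ell_f^\lambda=\ell_f+\lambda\|f\|^2 .$$
The regularized risk is $R_P(f)=P^2\ell^\lambda_f$. Its minimizer over $\mathcal H$ defines the **RPL operator** $S(P)=f_{P,\lambda}$. The **RPL estimator** is $S_n(z_1,\dots,z_n)=S(n^{-1}\sum_i\delta_{z_i})$. We denote the empirical measure of $n$ i.i.d. observations by $\mathbb D_n$.

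The next lemma collects standard consequences of the representer theorem.

**Lemma 2.2.** *Fix $\lambda>0$ and let $\mathcal B=\{f:\|f\|\le\kappa|L|_{1,1}/\lambda\}$. There is a constant $K$ such that the following hold for all $P,Q\in\mathcal M_1$.*

*(i) $S(P)$ exists, is unique and lies in $\mathcal B$. It has the form $-(2\lambda)^{-1}P^2(h_P\Phi)$ with $|h_P|\le K$. The maps $f\mapsto\ell_f(z,z')$ and $f\mapsto\ell^\lambda_f(z,z')$ are $K$-Lipschitz on $\mathcal B$.*

*(ii) There is a symmetric measurable $\gamma_P:\mathcal Z^2\to\mathcal H$ with $\|\gamma_P\|\le K$ and $P^2\gamma_P=0$, such that each $\gamma_P(z,z')$ is a subgradient of $f\mapsto\ell_f^\lambda(z,z')$ at $S(P)$.*

*(iii) We have*
$$2\lambda\|S(Q)-S(P)\|^2\le-\langle Q^2\gamma_P,\,S(Q)-S(P)\rangle, \tag{2.1}$$
*and hence $\|S(Q)-S(P)\|\le (K/\lambda)\|Q-P\|_{TV}$.*

*(iv) $S_n$ is measurable, and $\mathbb E_P\|S(\mathbb D_n)-S(P)\|^2\le 3K^2/(2\lambda^2n)$.*

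*(v) $\|f_{P,\mu}-f_{P,\lambda}\|\le|\mu-\lambda|\,\|f_{P,\lambda}\|/\mu$ for all $\mu>0$.*

We fix one choice of $\gamma_P$ for each $P$ and put $\bar\gamma_P(z)=\int\gamma_P(z,z')\,P(dz')$.

Under sampling from $P$, let $\mathscr L_n(P)$ be the law of $S(\mathbb D_n)$, and let $\mathscr J_n(P)$ be the law of $\sqrt n\,(S(\mathbb D_n)-S(P))$. Their bootstrap approximations are the random measures $\mathscr L_n(\mathbb D_n)$ and $\mathscr J_n(\mathbb D_n)$. Maps $T_n$ from $\mathcal M_1$ to a space of laws are *equicontinuous at $P$* if $\sup_n d(T_n(Q),T_n(P))\to0$ as $Q\to P$.

**Definition 2.3.** The estimators are **qualitatively robust** at $P$ if $(\mathscr L_n)$ is equicontinuous at $P$. The bootstrap is **qualitatively robust** at $P$ if the maps sending $Q$ to the law of $\mathscr L_n(\mathbb D_n)$ under $Q$ are equicontinuous at $P$. In either case we say **$\sqrt n$-robust** if the same property holds in addition with $\mathscr J_n$ in place of $\mathscr L_n$.

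## 3 Main Results

Let $\mathcal F$ be the closure in $\mathcal H$ of the set $\{f_{P,\lambda}:P\in\mathcal M_1,\ \lambda>0\}$ of attainable prediction functions.

**Theorem 3.1 (Qualitative robustness).** *The following statements are equivalent.*

*(a) For every $\lambda>0$, the estimators are qualitatively robust at every $P$.*

*(b) For every $\lambda>0$, the bootstrap is qualitatively robust at every $P$.*

*(c) For every $\lambda>0$, the operator $S:\mathcal M_1\to\mathcal H$ is continuous.*

*(d) For every $\lambda>0$ and every $n$, the map $S_n:\mathcal Z^n\to\mathcal H$ is continuous.*

*(e) For every $f\in\mathcal F$, the function $\ell_f$ is continuous on $\mathcal Z^2$.*

Condition (e) holds whenever $L^*$ is continuous. Its sufficiency has the following local form.

**Proposition 3.2.** *Suppose that $P$ satisfies*

*$(\mathrm C_P)$ for every $f\in\mathcal F$, the function $\ell_f$ is continuous at $P^2$-almost every point, and $z\mapsto\ell_f(z,z)$ is continuous at $P$-almost every point.*

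*Then, for every $\lambda>0$, $S$ is continuous at $P$, and the estimators and the bootstrap are qualitatively robust at $P$.*

For the normalized laws we need a derivative of $S$.

**Definition 3.3.** $S$ has a **continuous influence function** if there are a constant $c$ and measurable maps $\psi_P:\mathcal Z\to\mathcal H$, $P\in\mathcal M_1$, with $\|\psi_P\|\le c$ and $P\psi_P=0$, such that the following hold.

(D1) For all $P_0,P_1$ and $P_s=(1-s)P_0+sP_1$, we have $\frac{d}{ds}S(P_s)=(P_1-P_0)\psi_{P_s}$ for $0<s<1$.

(D2) The law $\Lambda(P)$ of $(Z,\psi_P(Z))$, where $Z\sim P$, depends continuously on $P$.

Only the $P$-equivalence class of $\psi_P$ matters, and at an atom of $P$ its value is Hampel's influence function. Condition (D1) is a derivative of von Mises type. Jourdain and Tse (2020) derive central limit theorems for general functionals from such derivatives under additional regularity conditions. We put $\Sigma_P=P(\psi_P\otimes\psi_P)$.

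**Theorem 3.4 (Robustness at the $\sqrt n$ scale).** *Suppose that the conditions of Theorem 3.1 hold, for instance that $L^*$ is continuous. For each $\lambda>0$ the following statements are equivalent.*

*(a) The estimators are $\sqrt n$-robust at every $P$.*

*(b) $S$ has a continuous influence function.*

*In this case the bootstrap is also $\sqrt n$-robust at every $P$. Moreover, whenever $Q_n\to P$, we have $\mathscr J_n(Q_n)\to N(0,\Sigma_P)$, and $\mathscr J_n(\mathbb D_n)\to N(0,\Sigma_P)$ in probability under sampling from $Q_n$.*

Neither direction assumes differentiability of the loss. In the setting of Gensler and Christmann (2020, Assumption 3.3) we obtain the following.

**Corollary 3.5.** *If $\partial_tL$ and $\partial_t^2L$ exist and are bounded and continuous on $\mathcal Z^2\times\mathbb R$, then the estimators and the bootstrap are $\sqrt n$-robust at every $P$, for every $\lambda>0$.*

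The last two results concern **swap-invariant** kernels, that is, kernels with $k((x,x'),(u,u'))=k((x',x),(u',u))$. Examples are the Gaussian RBF kernel on $\mathbb R^{d}\times\mathbb R^d$ and the kernels with feature map $\Phi_0(x)-\Phi_0(x')$, which give predictions $\tilde f(x)-\tilde f(x')$. Put
$$\Psi(x,x')=\tfrac12\big(\Phi(x,x')-\Phi(x',x)\big).$$

**Theorem 3.6 (Distance-based losses).** *Let $\mathcal Y=\mathbb R$, let $k$ be swap-invariant with $\Psi\not\equiv0$, and let $\lambda>0$. Let $L(z,z',t)=\rho(y-y'-t)$, where $\rho\ge0$ is even, convex and Lipschitz. Then the estimators and the bootstrap are qualitatively robust at every $P$. The estimators are $\sqrt n$-robust at every $P$ if and only if $\rho\in C^2(\mathbb R)$ and $\rho''$ is bounded.*

Thus the smoothness in Corollary 3.5 cannot be weakened in this class. Even Huber's loss is not smooth enough.

**Theorem 3.7 (Ranking).** *Let $k$ be swap-invariant and let $\lambda>0$. Let $L(z,z',t)=\varphi(\operatorname{sign}(y-y')t)$, where $\operatorname{sign}(0)=0$ and $\varphi:\mathbb R\to[0,\infty)$ is convex with $\varphi(0)>\inf\varphi$. Put*
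$$T=\{(z,z'):\ y=y',\ y\text{ is not isolated in }\mathcal Y,\ \Psi(x,x')\neq0\}.$$

*(i) The estimators are qualitatively robust at $P$ if and only if $P^2(T)=0$. The same holds for the bootstrap.*

*(ii) If $\varphi$ is differentiable, then $S$ is continuous at $P$ if and only if $P^2(T)=0$.*

*(iii) If $\varphi\in C^2(\mathbb R)$, then (i) also holds for $\sqrt n$-robustness.*

This covers the hinge, logistic and exponential ranking losses. For $\mathcal Y=\mathbb R$ and the Gaussian kernel, the criterion reads $P^2(Y=Y',X\ne X')=0$. By (ii) and Lemma 2.2(iv), a failure of robustness persists as $n\to\infty$ when $\varphi$ is differentiable. The logistic case also shows that the continuity required in Gensler and Christmann (2020, Assumption 3.3) cannot be understood as continuity in $t$ alone.

## 4 Discussion

Qualitative robustness of RPL is governed by continuity of the loss in the data, and robustness at the $\sqrt n$ scale by continuous differentiability of the operator. Compactness and moment conditions are needed for neither. Theorems 3.1 and 3.4 include ordinary support vector machines: take $L(z,z',t)=L_0(z,t)$ and $k((x,x'),(u,u'))=k_0(x,u)$.

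The two general characterizations concern robustness at all distributions, and the necessity of (e) uses all values of $\lambda$. At a single distribution we have an exact criterion only for ranking. We have not shown that $\sqrt n$-robustness of the bootstrap implies that of the estimators. Throughout, $\lambda$ does not depend on $n$; Hable and Christmann (2011) showed that robustness fails in general when $\lambda_n\to0$.

## A Appendix

### A.1 Important definitions, theorems and lemmas

We use three standard facts; see Dudley (2002) and Bogachev (1998) for background.

- If $Q_m\to P$, there is a *Skorokhod coupling* $Z_m\to Z$ almost surely, with $Z_m\sim Q_m$ and $Z\sim P$.
- The weak topology is generated by countably many bounded continuous functions. Hence, if also $n_m\to\infty$, Chebyshev's inequality gives $\mathbb D_{n_m}\to P$ in probability under $Q_m$.
- The support of $N(0,\Sigma)$ is the closure of the range of $\Sigma$.

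The following result is due to Christmann et al. (2009; see Theorem 7 there). The pairwise form is stated in Gensler and Christmann (2020, Section 2).

**Theorem A.1.1.** *If $L$ is in addition $a$-Lipschitz in $t$ on $\mathbb R$, then $f_{P,\lambda}$ exists and is unique. It equals $-(2\lambda)^{-1}P^2(h_P\Phi)$ for a measurable $h_P$ with $|h_P|\le a$ and $h_P(z,z')\in\partial L^*(z,z',f_{P,\lambda}(x,x'))$ for all $z,z'$.*

The next lemma adapts the replace-one argument of Bousquet and Elisseeff (2002).

**Lemma A.1.2.** *Let $\mu_1,\dots,\mu_p$ be independent random probability measures, each supported on at most two points. Put $\mu=p^{-1}\sum_i\mu_i$, $\bar\mu=\mathbb E\mu$ and $\Delta_\nu(f)=R_\nu(f)-R_\nu(S(\bar\mu))$. Let $\mu^{(i)}$ arise from $\mu$ by replacing $\mu_i$ with an independent copy, and let $\beta=p^{-1}\sum_i\mathbb E\|S(\mu^{(i)})-S(\mu)\|$. Then*
$$\mathbb E\,\Delta_{\bar\mu}(S(\mu))+\mathbb E\big[-\Delta_\mu(S(\mu))\big]\le2K\beta+\frac{2K}p\,\mathbb E\|S(\mu)-S(\bar\mu)\|,$$
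*and both terms on the left are nonnegative. In particular,*
$$\mathbb E_P\big[R_P(S(\mathbb D_n))-R_P(S(P))\big]=O(1/n).\tag{A.1}$$

**Lemma A.1.3.** *Let $\psi_Q$, $Q\in\mathcal M_1$, be measurable with $\|\psi_Q\|\le c$, and let $\Lambda$ be continuous at $P$.*

*(i) For every $\eta>0$ there are a continuous $\chi:\mathcal Z\to\mathcal H$ with $\|\chi\|\le c$ and a convex open neighbourhood $\mathcal N_\eta$ of $P$ on which $Q\|\psi_Q-\chi\|<\eta$.*

*(ii) If $Q_m\to P$ and $\nu_m\to\nu$ in $\mathcal M_1$, and $\nu_m\le aQ_m$ for a constant $a$, then $\nu_m\psi_{Q_m}\to\nu\psi_P$.*

**Lemma A.1.4.** *Let $L$ be twice continuously differentiable in $t$, with $\partial^2_tL$ bounded on each $\mathcal Z^2\times[-b,b]$. Let $\nabla$ denote differentiation in $f$, and put*
$$M(Q)=Q^2\nabla^2\ell^\lambda_{S(Q)},\qquad\psi_Q=-2M(Q)^{-1}\bar\gamma_Q .$$
*Then $\|\psi_Q\|\le K/\lambda$, $Q\psi_Q=0$, and (D1) holds. Suppose also that $S$ is continuous at $P$, and that $\nabla\ell^\lambda$ and $\nabla^2\ell^\lambda$ are jointly norm continuous at $(z,z',S(P))$ for $P^2$-almost every $(z,z')$. Then $\Lambda$ is continuous at $P$.*

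**Proposition A.1.5.** *Suppose that $(\mathrm C_P)$ holds. Let $\psi$ satisfy Definition 3.3, except that $\Lambda$ need only be continuous at $P$. Then $\mathscr J_n(Q)\to N(0,\Sigma_P)$ as $n\to\infty$ and $Q\to P$ jointly, and $\mathscr J_n(\mathbb D_n)$ has the same limit in probability under $Q$. The estimators and the bootstrap are $\sqrt n$-robust at $P$.*

### A.2 Proofs

**Proof of Lemma 2.2.** Convexity gives $L^*(z,z',t)\ge-|L|_{1,1}|t|$ for all $t$. Hence $R_P(f)\le0=R_P(0)$ forces $f\in\mathcal B$.

Let $r$ be the radius of $\mathcal B$, $b=1+\kappa(r+1)$ and $a=|L|_{b+1,1}$. The loss $\inf_s\{L(z,z',s)+a|t-s|\}$ is measurable, nonnegative, convex and $a$-Lipschitz, and it equals $L$ for $|t|\le b$. Its minimizer from Theorem A.1.1 lies in $\mathcal B$ by the same argument. The two regularized risks agree on a neighbourhood of $\mathcal B$ and are strictly convex, so they have the same unique minimizer. For large enough $K$ this gives (i), and it gives (ii) with
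$$\gamma_P(z,z')=2\lambda S(P)+\tfrac12\big[h_P(z,z')\Phi(x,x')+h_P(z',z)\Phi(x',x)\big].$$

We have $Q^2\gamma_P\in\partial R_Q(S(P))$ and $0\in\partial R_Q(S(Q))$, so strong convexity gives (2.1). The rest of (iii) follows from $\|Q^2\gamma_P\|=\|(Q^2-P^2)\gamma_P\|\le2K\|Q-P\|_{TV}$.

For measurability, select from a fixed dense sequence in $\mathcal H$ the first element that is $1/j$-optimal. By strong convexity these selections converge to the minimizer. Thus $S(\sum_i q_i\delta_{z_i})$ is jointly measurable in points and weights. In the expansion of $\mathbb E\|\mathbb D_n^2\gamma_P\|^2$, the terms with four distinct indices vanish and at most $6n^3$ terms remain. So this expectation is at most $6K^2/n$, and (2.1) gives (iv).

Finally, monotonicity of the subdifferential of $f\mapsto P^2\ell_f$ gives $\langle\mu f_{P,\mu}-\lambda f_{P,\lambda},f_{P,\mu}-f_{P,\lambda}\rangle\le0$. This implies (v). ∎

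**Proof of Proposition 3.2.** The set $\mathcal F$ is separable, and $f\mapsto\ell_f$ is continuous for the supremum norm. The null sets in $(\mathrm C_P)$ can therefore be chosen independently of $f$.

Let $Q_m\to P$, and take independent Skorokhod couplings $Z_i^m\to Z_i$, $i\le n$. Almost surely, $\ell_f(Z_i^m,Z_j^m)\to\ell_f(Z_i,Z_j)$ for all $i,j$ and all $f\in\mathcal F$. We claim that on this event
$$S\Big(\sum_iq_i\delta_{Z_i^m}\Big)\to S\Big(\sum_iq_i\delta_{Z_i}\Big)\quad\text{for every probability vector }q.\tag{A.2}$$

Call the two sides $f_m$ and $f$. By Lemma 2.2(i), $f_m$ is a linear combination, with bounded coefficients, of the $n^2$ convergent vectors $\Phi(X_i^m,X_j^m)$. So $(f_m)$ is relatively compact. Let $g\in\mathcal F$ be a limit point. Passing to the limit in
$$\sum_{i,j}q_iq_j(\ell^\lambda_{f_m}-\ell^\lambda_f)(Z_i^m,Z_j^m)\le0$$
shows that $g$ minimizes the limiting risk. Hence $g=f$, which proves (A.2).

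The bootstrap law $\mathscr L_n(\mathbb D_n)$ is an average of $n^n$ Dirac measures at points of the form appearing in (A.2). For each fixed $n$, both $\mathscr L_n(Q)$ and the law of $\mathscr L_n(\mathbb D_n)$ under $Q$ are therefore continuous at $Q=P$. Lemma 2.2(iv), applied to $Q$ and to $\mathbb D_n$, gives a constant $C$ such that, for all $Q$ and $n$,
$$d(\mathscr L_n(Q),\delta_{S(Q)})\le C/\sqrt n,\qquad\mathbb E_Q\,d(\mathscr L_n(\mathbb D_n),\delta_{S(Q)})\le2C/\sqrt n.\tag{A.3}$$
A uniformly convergent sequence of maps that are continuous at $P$ is equicontinuous at $P$, and its limit is continuous there. All assertions follow. ∎

**Proof of Theorem 3.1.** By Proposition 3.2, (e) implies (a) and (b). By (A.3), each of (a) and (b) implies (c). Clearly (c) implies (d).

It remains to derive (e) from (d). We recover the loss from the minimizers by an envelope argument, in the spirit of the payoff equivalence theorems discussed by Milgrom and Segal (2002).

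By repeating points, (d) shows that $S(\sum_a w_a\delta_{\zeta_a})$ is continuous in the points $\zeta_a$ for rational weights $w_a$. Lemma 2.2(iii) extends this to real weights.

Fix $\lambda$, sequences $z_1^m\to z_1$ and $z_2^m\to z_2$, and further points $z_3,\dots,z_N$. We list the moving points together with their limits. On $I=\{1',2',1,\dots,N\}$ put $\zeta^m_{1'}=z_1^m$, $\zeta^m_{2'}=z_2^m$ and $\zeta^m_j=z_j$.

By equi-Lipschitz continuity and a diagonal argument, every subsequence has a further subsequence along which $\ell_f(\zeta^m_a,\zeta^m_b)$ converges for all $f\in\mathcal B$ and $a,b\in I$. Let $\Gamma_f$ be the symmetric bilinear form on $\mathbb R^I$ with these limits as entries. It is Lipschitz in $f$, and $\Gamma_0=0$. Let $e_a$ be the unit vectors, and put $v_i=e_{i'}-e_i$ for $i=1,2$.

Let $q=\sum_{j=1}^Nq_je_j$ be a probability vector with all $q_j>0$, and let $\mu\ge\lambda$. Write $f(q,\mu)\in\mathcal B$ for the minimizer belonging to $\sum_jq_j\delta_{z_j}$ and the parameter $\mu$. For $s_i\in[0,q_i]$ put $w=q+s_1v_1+s_2v_2$. The minimizers belonging to $\sum_aw_a\delta_{\zeta_a^m}$ converge to $f(q,\mu)$. Consequently,
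$$f(q,\mu)\ \text{ minimizes }\ \Gamma_f(w,w)+\mu\|f\|^2\ \text{ on }\mathcal B,\ \text{ for all such }s_1,s_2.$$

Let $(q_\theta,\mu_\theta)$ move along a line segment, and put $f_\theta=f(q_\theta,\mu_\theta)$. This path is Lipschitz by Lemma 2.2(iii) and (v). For almost every $\theta$, the derivatives $\dot\Gamma=\frac d{d\theta}\Gamma_{f_\theta}$ and $\frac d{d\theta}\|f_\theta\|^2$ exist. Minimality of $f_\theta$ among the other points of the path then gives
$$\dot\Gamma(w,w)+\mu_\theta\tfrac d{d\theta}\|f_\theta\|^2=0\qquad\text{for }w=q_\theta+s_1v_1+s_2v_2 .$$
The left side is a polynomial in $(s_1,s_2)$ that vanishes on a rectangle. Hence, for almost every $\theta$,
$$\dot\Gamma(v_1,v_2)=0,\qquad\dot\Gamma(v_i,q_\theta)=0\quad(i=1,2).\tag{A.4}$$

First keep $q$ fixed and let $\mu$ run from $\lambda$ to $\infty$. Since $f(q,\mu)\to0$ and $\Gamma_0=0$, integrating (A.4) gives
$$\Gamma_{f(q,\lambda)}(v_1,v_2)=0,\qquad\Gamma_{f(q,\lambda)}(v_i,q)=0\qquad\text{for every }q.$$

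Next keep $\mu=\lambda$ and take $q_\theta=q+\theta(e_j-q)$ for $0\le\theta<1$. Differentiating $\Gamma_{f_\theta}(v_i,q_\theta)=0$ and using (A.4) gives $\Gamma_{f_\theta}(v_i,e_j-q)=0$ for almost every $\theta$. By continuity this holds at $\theta=0$. For $f=f(q,\lambda)$ we thus have $\Gamma_f(v_i,e_j)=0$, and so
$$\lim_m\ell_f(z_1^m,z_2^m)=\Gamma_f(e_1+v_1,e_2+v_2)=\Gamma_f(e_1,e_2)=\ell_f(z_1,z_2).$$

The initial subsequence was arbitrary. Therefore $\ell_f$ is continuous at $(z_1,z_2)$ whenever $f=f_{Q,\lambda}$ for a finitely supported $Q$ charging $z_1$ and $z_2$. By Lemma 2.2(iii) and (iv), these functions are dense in $\mathcal F$ as $Q$ and $\lambda$ vary. Continuity at a point is preserved under uniform limits, which proves (e). ∎

**Proof of Lemma A.1.2.** Nonnegativity follows from the definition of $S$. Put $\tilde\ell_f=\ell_f^\lambda-\ell^\lambda_{S(\bar\mu)}$ and $\bar\mu_i=\mathbb E\mu_i$. The left side equals
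$$p^{-2}\sum_{i,j}\mathbb E\,(\bar\mu_i\otimes\bar\mu_j-\mu_i\otimes\mu_j)\,\tilde\ell_{S(\mu)}.$$
Each diagonal term is at most $2K\,\mathbb E\|S(\mu)-S(\bar\mu)\|$.

For $i\ne j$, let $\mu^{(ij)}$ have both $\mu_i$ and $\mu_j$ replaced by independent copies. Exchanging originals and copies shows that the $(i,j)$ term equals $\mathbb E(\mu_i\otimes\mu_j)(\tilde\ell_{S(\mu^{(ij)})}-\tilde\ell_{S(\mu)})$. Making the two replacements one at a time bounds this by $K\,\mathbb E\|S(\mu^{(i)})-S(\mu)\|+K\,\mathbb E\|S(\mu^{(j)})-S(\mu)\|$. Summation gives the inequality.

For (A.1) take $\mu_i=\delta_{Z_i}$. Then $\beta\le2K/(\lambda n)$ by Lemma 2.2(iii). ∎

**Proof of Lemma A.1.3.** (i) Bounded continuous functions are dense in $L^1(P;\mathcal H)$. After projecting onto the ball of radius $c$, we obtain $\chi$ with $P\|\psi_P-\chi\|<\eta$. The quantity $Q\|\psi_Q-\chi\|$ is the $\Lambda(Q)$-integral of the bounded continuous function $(z,h)\mapsto\min\{\|h-\chi(z)\|,2c\}$. Take for $\mathcal N_\eta$ a small $d$-ball around $P$.

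(ii) We have $\nu\le aP$. For large $m$, therefore, $\|\nu_m\psi_{Q_m}-\nu\psi_P\|\le2a\eta+\|(\nu_m-\nu)\chi\|$. The last term tends to zero by a Skorokhod coupling, and $\eta$ is arbitrary. ∎

**Proof of Lemma A.1.4.** The bound and the centring follow from $M(Q)\ge2\lambda\,\mathrm{id}$ and Lemma 2.2(ii).

For (D1) we use the implicit function theorem, as in Gensler and Christmann (2020, Theorem 3.4). By dominated convergence, $(s,f)\mapsto P_s^2\nabla\ell^\lambda_f$ is continuously differentiable. It vanishes exactly at $f=S(P_s)$. Its partial derivatives there are $2(P_1-P_0)\bar\gamma_{P_s}$ and the invertible operator $M(P_s)$. This gives (D1).

Under the additional assumptions, let $Q_m\to P$ and take two independent Skorokhod couplings. Dominated convergence gives $M(Q_m)\to M(P)$ in operator norm and $\mathbb E\|\bar\gamma_{Q_m}(Z_m)-\bar\gamma_P(Z)\|\to0$. Hence $\Lambda(Q_m)\to\Lambda(P)$. ∎

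**Proof of Proposition A.1.5.** Let $Q=Q_m\to P$ and $n=n_m\to\infty$, and sample from $Q$. The main task is to prove
$$\sqrt n\,\big(S(\mathbb D_n)-S(Q)-\mathbb D_n\psi_Q\big)\to0\quad\text{in probability}.\tag{A.5}$$

Fix $\eta\in(0,1)$, and take $\chi$ and $\mathcal N_\eta$ from Lemma A.1.3. By tightness there is a Borel partition $E_0,\dots,E_N$ of $\mathcal Z$ such that $Q_m(E_0)<\eta$ for all $m$, and $\chi$ oscillates by at most $\eta$ on each other cell. Below, $C$ denotes constants independent of $m$ and $\eta$.

*Step 1: the cell frequencies.* Put
$$\hat D=\sum_j\mathbb D_n(E_j)\,Q(\cdot\mid E_j)=(1+u)Q,$$
omitting cells of $Q$-measure zero. Then $\mathbb E\,Qu^2\le N/n$, and in particular $\hat D\to P$ in probability.

Let $\epsilon>0$ and $\hat D_s=(1-s)Q+s\hat D$. If $Q$ and $\hat D$ lie in $\mathcal N_\epsilon$, then so does $\hat D_s$. Since $Q\le\hat D_s/(1-s)$, it follows that $Q\|\psi_{\hat D_s}-\psi_Q\|^2\le4c\epsilon/(1-s)$. By (D1) and the Cauchy–Schwarz inequality,
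$$\|S(\hat D)-S(Q)-\hat D\psi_Q\|=\Big\|\int_0^1Q\big(u(\psi_{\hat D_s}-\psi_Q)\big)\,ds\Big\|\le4\sqrt{c\epsilon\,Qu^2}.$$
As $\epsilon$ is arbitrary, the left side is $o(n^{-1/2})$ in probability.

Moreover, $n\,\mathbb E\|(\mathbb D_n-\hat D)\psi_Q\|^2$ is the mean within-cell variance of $\psi_Q$. Comparing $\psi_Q$ on each cell with a value of $\chi$ on that cell bounds this variance by $C\eta$.

*Step 2: random weights within the cells.* Using only the cell labels, discard at most one observation from each cell and group the others into $p$ pairs $(V_i,W_i)$, each contained in one cell. Let $\mathbb E_0$ denote expectation given the labels. Given the labels, these $2p$ points are independent, and each has the law of $Q$ conditioned on its cell.

Take independent uniform variables $U_i$ on $[0,1]$, independent of the sample, and put
$$\mu_i=U_i\delta_{V_i}+(1-U_i)\delta_{W_i},\qquad\mu=\frac1p\sum_i\mu_i,\qquad D=\frac1{2p}\sum_i(\delta_{V_i}+\delta_{W_i}),\qquad\bar\mu=\mathbb E_0\mu .$$
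Both $\|D-\mathbb D_n\|_{TV}$ and $\|\bar\mu-\hat D\|_{TV}$ are at most $2(N+1)/n$, so $D$ and $\bar\mu$ tend to $P$ in probability. The same holds for $\mu$, because $\mathbb E((\mu-D)g)^2=O(1/n)$ for bounded $g$.

Use the notation of Lemma A.1.2, conditionally on the labels. Strong convexity gives $\lambda\|S(D)-S(\bar\mu)\|^2\le-\Delta_D(S(D))$. The average of $\mu^2$ over the $U_i$ differs from $D^2$ only in the $p$ diagonal terms. Thus
$$-\Delta_D(S(D))\le\mathbb E_U[-\Delta_\mu(S(D))]+\frac{2K}p\|S(D)-S(\bar\mu)\|.$$
Since $-\Delta_\mu(S(D))\le-\Delta_\mu(S(\mu))$, Lemma A.1.2 yields
$$\lambda p\,\mathbb E_0\|S(D)-S(\bar\mu)\|^2\le2Kp\beta+2K\,\mathbb E_0\big(\|S(\mu)-S(\bar\mu)\|+\|S(D)-S(\bar\mu)\|\big).\tag{A.6}$$
The expectation of the last term tends to zero, because $S$ is bounded and, by Proposition 3.2, continuous at $P$.

*Step 3: the bound on $\beta$.* Pass from $\mu_i$ to its copy $\mu_i'$ in three moves,
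$$\mu_i\to\delta_{V_i}\to\delta_{V_i'}\to\mu_i'.$$
Each move runs within a segment between the Dirac measures of two independent points from the same cell. The expected change of $S$ in one move is therefore at most the expected length of the curve traced by $S(\mu)$ as $U_i$ runs through $[0,1]$. Because $U_i$ is uniform, this expected length is $\mathbb E_0\|\partial S(\mu)/\partial U_i\|$. By (D1),
$$p\beta\le3\,\mathbb E_0\,\frac1p\sum_i\|\psi_\mu(V_i)-\psi_\mu(W_i)\|.$$
The summands are measurable, since they are multiples of the norms of these partial derivatives.

Call $i$ bad if its pair lies in $E_0$ or if $\min\{U_i,1-U_i\}<\sqrt\eta$. The expected fraction of bad indices is at most $\eta+2\sqrt\eta+o(1)$, and every summand is at most $2c$. For the other indices,
$$\|\psi_\mu(V_i)-\psi_\mu(W_i)\|\le\eta+\eta^{-1/2}\mu_i\|\psi_\mu-\chi\|.$$
With probability tending to one, $\mu\in\mathcal N_\eta$, and then $p^{-1}\sum_i\mu_i\|\psi_\mu-\chi\|<\eta$. Hence $\mathbb E(p\beta)\le C\sqrt\eta+o(1)$. Since $p\ge(n-N-1)/2$, (A.6) and Lemma 2.2(iii) give
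$$\limsup_m\ n\,\mathbb E\|S(\mathbb D_n)-S(\hat D)\|^2\le C\sqrt\eta .$$
Combining this with Step 1 and letting $\eta\to0$ proves (A.5).

*Step 4: conclusion.* By continuity of $\Lambda$ at $P$, the laws of $\psi_{Q_m}$ under $Q_m$ and of $\psi_P$ under $P$ can be coupled so that the difference tends to zero in $L^2$. The variables are centred, so the normalized sums of $n$ independent copies have the same $L^2$ distance. The central limit theorem in $\mathcal H$ and (A.5) give $\mathscr J_{n_m}(Q_m)\to N(0,\Sigma_P)$.

The sequences were arbitrary, so the joint limit holds. Since $\mathbb D_{n_m}\to P$ in probability, also $\mathscr J_{n_m}(\mathbb D_{n_m})\to N(0,\Sigma_P)$ in probability.

For fixed $n$, (A.2) and continuity of $S$ at $P$ show that $\mathscr J_n(Q)$ and the law of $\mathscr J_n(\mathbb D_n)$ under $Q$ are continuous at $P$. A failure of equicontinuity would occur along some $Q_m\to P$ with $n_m$ constant or $n_m\to\infty$, and both cases are now excluded. Proposition 3.2 covers the unnormalized laws. ∎

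**Proof of Theorem 3.4.** By Proposition A.1.5, (b) implies (a) and the remaining assertions. Assume (a). We construct $\psi$ on a dense set and extend it by continuity.

*Step 1: regular measures.* Consider the open simplex of probability measures with a given finite support. By Lemma 2.2, $S$ is Lipschitz on it and takes values in a finite-dimensional space. Call $Q$ *regular* if it is a point of differentiability of $S$ in such a simplex. By Rademacher's theorem, almost every point of each simplex is regular, so regular measures are dense in $\mathcal M_1$.

For regular $Q$ and $z$ in its support, let $\psi_Q(z)$ be the derivative in the direction $\delta_z-Q$. Then $Q\psi_Q=0$ and $\|\psi_Q\|\le c:=2K/\lambda$. The delta method gives $\mathscr J_n(Q)\to N(0,\Sigma_Q)$.

We claim that, for real functions $u,v$ on the support,
$$\mathfrak b(u,v):=-\langle Q(u\psi_Q),Q(v\bar\gamma_Q)\rangle\ \text{ is symmetric, and }\ \mathfrak b(u,u)\ge\lambda\|Q(u\psi_Q)\|^2.\tag{A.7}$$

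As $\psi_Q$ and $\bar\gamma_Q$ are centred, we may assume $Qu=Qv=0$. For small $u$ put $Q_u=(1+u)Q$ and $f_u=S(Q_u)$. Then
$$f_u-f_0=Q(u\psi_Q)+o(|u|),\qquad Q_u^2\gamma_Q=2Q(u\bar\gamma_Q)+O(|u|^2).$$
The inequality in (A.7) now follows from (2.1).

For symmetry, let $F(u,f)=Q_u^2(\ell_f^\lambda-\ell^\lambda_{f_0})$ and $W(u)=F(u,f_u)=\min_fF(u,f)$. The increment $W(u+v)-W(u)$ lies between the corresponding increments of $F(\cdot,f_{u+v})$ and $F(\cdot,f_u)$. Since $f_u$ is continuous in $u$, this gives Danskin's formula
$$DW(u)v=2\big((vQ)\otimes Q_u\big)(\ell^\lambda_{f_u}-\ell^\lambda_{f_0}).$$
Write $\ell^\lambda_{f_u}-\ell^\lambda_{f_0}=\langle\gamma_Q,f_u-f_0\rangle+r_u$, where $r_u\ge0$. From $W(u)\le0$ we get
$$Q_u^2r_u\le\|Q_u^2\gamma_Q\|\,\|f_u-f_0\|=O(|u|^2).$$
Hence $r_u=O(|u|^2)$ on the finite support of $Q^2$, and $DW(u)v=-2\mathfrak b(u,v)+o(|u|)|v|$. Thus $-2\mathfrak b$ is the second Fréchet derivative of $W$ at $0$, and it is therefore symmetric.

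*Step 2: the covariances converge.* Let $P$ be arbitrary, and let $Q_m\to P$ be regular. By (a), $\sup_nd(\mathscr J_n(Q_m),\mathscr J_n(P))\to0$. Hence $(\mathscr J_n(P))_n$ is a Cauchy sequence, and its limit is also the limit of $N(0,\Sigma_m)$, where $\Sigma_m=\Sigma_{Q_m}$.

These Gaussian laws have uniformly bounded fourth moments, so a Skorokhod coupling of them converges in $L^2$. The limit is therefore a Gaussian law $N(0,\Sigma)$, and $\Sigma_m\to\Sigma$ in trace norm. The operator $\Sigma$ depends only on $P$. Let $\mathcal V$ be the closure of its range.

*Step 3: the subgradients converge along $\mathcal V$.* Take a Skorokhod coupling $Z_m\to Z$ on a space $\Omega$, and an independent copy $Z_m'\to Z'$. We show that
$$\langle\bar\gamma_{Q_m}(Z_m),v\rangle\to\langle\bar\gamma_P(Z),v\rangle\ \text{ in }L^2(\Omega)\quad\text{for every }v\in\mathcal V.\tag{A.8}$$

Put $b_f=\ell_f^\lambda-\ell^\lambda_{S(P)}-\langle\gamma_P,f-S(P)\rangle\ge0$, so that $P^2b_f=R_P(f)-R_P(S(P))$. Fix $\epsilon>0$. As $v$ lies in the support of $N(0,\Sigma)$, the $\mathscr J_n(P)$-probability of the open $\epsilon$-ball around $v$ has a positive lower limit. By (A.1) and Markov's inequality, there are then an $n$ and a value $f\in\mathcal F$ of $S_n$ with
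$$\|\sqrt n(f-S(P))-v\|<\epsilon,\qquad\sqrt n\,P^2b_f<\epsilon .$$

The subgradient inequality reads
$$\langle\gamma_{Q_m}(Z_m,Z_m'),f-S(Q_m)\rangle\le(\ell^\lambda_f-\ell^\lambda_{S(Q_m)})(Z_m,Z_m').$$
By (c) and (e) of Theorem 3.1, $S(Q_m)\to S(P)$ and the right side tends to $(\ell^\lambda_f-\ell^\lambda_{S(P)})(Z,Z')$. Therefore, almost surely,
$$\limsup_m\,\langle\gamma_{Q_m}(Z_m,Z_m')-\gamma_P(Z,Z'),v\rangle\le\sqrt n\,b_f(Z,Z')+2K\epsilon .$$
The right side is nonnegative with mean at most $(1+2K)\epsilon$, and the left side does not depend on $\epsilon$. So the left side is almost surely nonpositive. The same holds for $-v$, which gives almost sure convergence to zero. Integrating out the primed variables and using boundedness proves (A.8).

*Step 4: the influence functions converge.* Define Hilbert–Schmidt operators from $L^2(\Omega)$ to $\mathcal H$ by
$$A_mu=\mathbb E[u\,\psi_{Q_m}(Z_m)],\qquad G_mu=-\mathbb E[u\,\bar\gamma_{Q_m}(Z_m)],\qquad Gu=-\mathbb E[u\,\bar\gamma_P(Z)].$$
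Then $A_mA_m^*=\Sigma_m$. Applying (A.7) to conditional expectations given $Z_m$ shows that $B_m=G_m^*A_m$ is self-adjoint and that $B_m\ge\lambda A_m^*A_m$. Self-adjointness gives
$$A_mB_m=\Sigma_mG_m,\qquad B_m^2=G_m^*\Sigma_mG_m .$$

By (A.8), the uniformly bounded operators $G_m^*$ converge to $G^*$ pointwise on $\mathcal V$. Since $\Sigma$ is compact with range in $\mathcal V$, we have $G_m^*\Sigma\to G^*\Sigma$ in operator norm. It follows that, in operator norm,
$$\Sigma_mG_m\to\Sigma G,\qquad B_m\to B:=(G^*\Sigma G)^{1/2}.$$

For $\epsilon>0$ write
$$A_m=\Sigma_mG_m(B_m+\epsilon)^{-1}+\epsilon A_m(B_m+\epsilon)^{-1}.$$
The first term converges in norm. Because $B_m\ge\lambda A_m^*A_m$, the squared norm of the second term is at most
$$\lambda^{-1}\sup_{t\ge0}\frac{\epsilon^2t}{(t+\epsilon)^2}=\frac{\epsilon}{4\lambda}.$$
Hence $A_m$ converges in operator norm to $A=\lim_{\epsilon\downarrow0}\Sigma G(B+\epsilon)^{-1}$.

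It follows that $AA^*=\Sigma$, and so $\|A_m\|_{HS}^2=\operatorname{tr}\Sigma_m\to\|A\|_{HS}^2$. Thus $A_m\to A$ in Hilbert–Schmidt norm. Equivalently, $\psi_{Q_m}(Z_m)$ converges in $L^2(\Omega;\mathcal H)$.

To identify the limit, let $\iota:L^2(P)\to L^2(\Omega)$ be the isometry $u\mapsto u(Z)$. Then $G=G_P\iota^*$ with $G_Pu=-P(u\bar\gamma_P)$. Hence $A=A_P\iota^*$, where
$$A_P=\lim_{\epsilon\downarrow0}\Sigma G_P\big((G_P^*\Sigma G_P)^{1/2}+\epsilon\big)^{-1}$$
is a Hilbert–Schmidt operator that depends only on $P$. Define $\psi_P$ by $A_Pu=P(u\psi_P)$. We have shown that $\psi_{Q_m}(Z_m)\to\psi_P(Z)$ in $L^2$.

In particular, $P\psi_P=0$ and we may take $\|\psi_P\|\le c$. For regular $P$, the choice $Q_m=P$ shows that this definition agrees with Step 1.

*Step 5: (D1) and (D2).* By Step 4, $\Lambda(Q_m)\to\Lambda(P)$ for every regular sequence $Q_m\to P$. Given any $P_m\to P$, choose regular $Q_m$ with $d(Q_m,P_m)+d(\Lambda(Q_m),\Lambda(P_m))<1/m$. Then $\Lambda(P_m)\to\Lambda(P)$, which is (D2).

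On each open simplex, Lemma A.1.3(ii) shows that $Q\mapsto\psi_Q(z)$ is continuous for every support point $z$. A Lipschitz map whose derivative agrees almost everywhere with a continuous function is continuously differentiable. Hence, for finitely supported $P_0$ and $P_1$,
$$S(P_t)-S(P_0)=\int_0^t(P_1-P_0)\psi_{P_s}\,ds\qquad(0\le t\le1).$$

Now approximate arbitrary $P_0,P_1$ weakly by finitely supported measures. Both endpoints of a segment are dominated by $P_s/\min\{s,1-s\}$. So Lemma A.1.3(ii), dominated convergence and continuity of $S$ extend the identity to all $P_0,P_1$. The same lemma shows that the integrand is continuous on $(0,1)$. This proves (D1). ∎

**Proof of Corollary 3.5.** The function $L^*(z,z',t)=\int_0^t\partial_tL(z,z',s)\,ds$ is continuous, so Theorem 3.1 applies. Lemma A.1.4 provides a continuous influence function, and Theorem 3.4 gives the assertion. ∎

The last two proofs share a reduction. For a swap-invariant kernel, the map sending $f$ to $(x,x')\mapsto-f(x',x)$ is an isometric involution of $\mathcal H$. It leaves $R_P$ unchanged for the losses of Theorems 3.6 and 3.7. By uniqueness, every minimizer satisfies $f(x,x')=-f(x',x)$. We may therefore replace $\mathcal H$ by its subspace of antisymmetric functions, which is the RKHS with canonical feature map $\Psi$.

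**Proof of Theorem 3.6.** Theorem 3.1 and Corollary 3.5 give everything except the necessity of the condition on $\rho$. Assume $\sqrt n$-robustness at every $P$. We may suppose that $\rho$ is not constant.

Choose $x_1,x_2$ with $\Psi_0=\Psi(x_1,x_2)\ne0$. For a law $\nu$ on $\mathbb R$ put $P_s=(1-s)\delta_{(x_2,0)}+s\,\delta_{x_1}\otimes\nu$. Then $S(P_s)=t\Psi_0/\|\Psi_0\|^2$, where $t$ minimizes
$$\tfrac12t^2+w\int\big(\rho(y-t)-\rho(y)\big)\,\nu(dy),\qquad w=s(1-s)\|\Psi_0\|^2/\lambda .$$
Let $w_0$ be the value of $w$ at $s=1/4$. By Theorem 3.4 and Lemma A.1.3(ii), the derivative $\tau(\nu)=\partial t/\partial w$ at $w_0$ exists and is weakly continuous in $\nu$.

For a smooth, compactly supported probability density $\pi$, put
$$a(\pi)=\int\rho'\pi,\qquad b(\pi)=-\int\rho'\pi'\ge0 .$$
Thus $b(\pi)$ is the integral of $\pi$ against the measure $\rho''$. Let $\nu_\pi$ have density $\pi(\cdot-w_0a(\pi))$. For this law the first-order condition is
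$$t=w\int\rho'(u)\,\pi\big(u+t-w_0a(\pi)\big)\,du .$$
At $w=w_0$ its solution is $t=w_0a(\pi)$, and differentiation gives
$$\tau(\nu_\pi)=\frac{a(\pi)}{1+w_0b(\pi)}.\tag{A.9}$$

Fix $\pi_0$ with $a(\pi_0)\ne0$. Suppose that $b(\pi_j)\to\infty$ for some sequence. Put $\epsilon_j=1/b(\pi_j)$ and $\tilde\pi_j=(1-\epsilon_j)\pi_0+\epsilon_j\pi_j$. Since $\rho'$ is bounded, $a(\tilde\pi_j)\to a(\pi_0)$ and $\nu_{\tilde\pi_j}\to\nu_{\pi_0}$. But $b(\tilde\pi_j)\to b(\pi_0)+1$, so (A.9) contradicts the continuity of $\tau$. Hence $b$ is bounded, which means that $\rho'$ is Lipschitz.

Next fix $\epsilon>0$ with $(1-\epsilon)|a(\pi_0)|>\epsilon\|\rho'\|_\infty$. Let $\pi_j\to\delta_u$ weakly, and put $\tilde\pi_j=(1-\epsilon)\pi_0+\epsilon\pi_j$. Then $a(\tilde\pi_j)$ has a nonzero limit, and $\nu_{\tilde\pi_j}$ converges. By (A.9) and the boundedness of $b$, the sequence $b(\pi_j)=\int\rho''\pi_j$ converges.

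Interlacing two such sequences shows that the limit $h(u)$ depends only on $u$. A diagonal choice of densities shows that $h$ is continuous. By Lebesgue's differentiation theorem, $h=\rho''$ almost everywhere. Hence $\rho\in C^2(\mathbb R)$ with bounded second derivative. ∎

**Proof of Theorem 3.7.** Write $\sigma=\operatorname{sign}(y-y')$. For antisymmetric $f$,
$$\ell_f(z,z')=\varphi\big(\sigma\langle f,\Psi(x,x')\rangle\big)-\varphi(0).$$
This vanishes on the diagonal $z=z'$. At a point outside $T$, either $\sigma$ is locally constant or $\Psi=0$. In both cases $\sigma\Psi$ is continuous there.

Suppose that $P^2(T)=0$. Then $(\mathrm C_P)$ holds, and Proposition 3.2 gives sufficiency in (i) and (ii). If $\varphi\in C^2$, the gradient and Hessian of $\ell^\lambda_f$ are continuous functions of $(\sigma\Psi,f)$. Lemma A.1.4 and Proposition A.1.5 then give sufficiency in (iii).

Now let $P^2(T)>0$. Then there is a non-isolated $y_0\in\mathcal Y$ such that the measure $\nu=P(\cdot\times\{y_0\})$ on $\mathcal X$ satisfies $\nu^2(\Psi\ne0)>0$.

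*Necessity in (i) and (iii).* Let $\vartheta(x,x')$ be the modulus of the minimizer of $t\mapsto\frac12\varphi(\|\Psi(x,x')\|t)+\lambda t^2$. Then
$$\|S_2(z,z')\|=\mathbf 1\{y\ne y'\}\,\vartheta(x,x').$$
The function $\vartheta$ is bounded. It is positive where $\Psi\ne0$, because $0$ does not minimize $\varphi$.

Take $y_m\to y_0$ in $\mathcal Y\setminus\{y_0\}$ and put $Q_m=P+\frac12\nu\otimes(\delta_{y_m}-\delta_{y_0})$. Then $Q_m\to P$, the marginal on $\mathcal X$ is unchanged, and $P(\mathcal X\times\{y_m\})\to0$. Half of the ties at $y_0$ are broken, so
$$\mathbb E_{Q_m}\|S_2\|-\mathbb E_P\|S_2\|\to\tfrac12\,\nu^2\vartheta>0 .$$
Hence $\mathscr L_2$ is discontinuous at $P$. Since $\mathscr L_2(\mathbb D_2)=\frac12\delta_0+\frac12\delta_{S(\mathbb D_2)}$, the law of the bootstrap approximation is discontinuous there too.

*Necessity in (ii).* Suppose that $S$ is continuous at $P$, and let $f=S(P)$. Put
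$$g(x,x')=\varphi'(f(x,x'))\Psi(x,x'),\qquad I(a,a')=\iint a(x)a'(x')\,g(x,x')\,\nu(dx)\,\nu(dx').$$

Choose $y_m^1<y_m^2<y_m^3$ in $\mathcal Y$, all tending to $y_0$. For measurable $a_1,a_2,a_3\ge0$ with sum 1, let
$$Q_m=P-\nu\otimes\delta_{y_0}+\sum_i(a_i\nu)\otimes\delta_{y_m^i}.$$
Then $Q_m\to P$. With $f_m=S(Q_m)$, the first-order condition is $2\lambda f_m+Q_m^2[\sigma\varphi'(\sigma f_m)\Psi]=0$.

The derivative $\varphi'$ is continuous by convexity. Let $m\to\infty$ and subtract the first-order condition at $P$. Only the broken ties remain, and antisymmetry gives
$$I(a_2,a_1)+I(a_3,a_1)+I(a_3,a_2)=0 .$$
Subtracting the same identity for $(a_1+a_2,0,a_3)$ yields $I(a_2,a_1)=0$. We may take for $a_1$ and $a_2$ one half of the indicators of any two Borel sets, so $g=0$ holds $\nu^2$-almost everywhere.

There is thus a pair with $\Psi(x,x')\ne0$ and $g(x,x')=g(x',x)=0$. For $t=f(x,x')$ this means $\varphi'(t)=\varphi'(-t)=0$. Monotonicity gives $\varphi'(0)=0$, which contradicts $\varphi(0)>\inf\varphi$. ∎
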